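\documentclass[10pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{question}{Question}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sd}{\mathbb{S}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}

\begin{document}

\title[Caffarelli-type theorems on Ricci-positive manifolds]{Caffarelli-type theorems on symmetric spaces and other Ricci-positive manifolds}
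\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On any Einstein symmetric space of compact type, we prove that if $\nabla^2U\le\beta\Ric$ and $\nabla^2V\ge-\kappa\Ric$ with $\kappa<1/13$, then the quadratic optimal transport map from the normalized density $e^{-U}$ to the normalized density $e^{-V}$ is Lipschitz with constant $(1+\sqrt{8\beta})/(1-\sqrt{13\kappa})$. The bound is the same in every dimension and every rank. It passes to the half-sphere under a sign condition on the boundary. For an arbitrary closed manifold $M$ with positive Ricci curvature and a uniform source, we bound the optimal map on all powers $M^N$, uniformly in $N$, when $\kappa$ is small in terms of the local geometry of $M$. No Ma--Trudinger--Wang condition is needed. On $M$ itself, a composition of optimal maps covers the whole Bakry--\'Emery range $\kappa<1$, with a constant depending only on $\kappa$ and on a bound for the local geometry.
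\end{abstract}

\maketitle

\section{Introduction}

We establish global Lipschitz bounds for optimal transport maps on compact manifolds of positive Ricci curvature, with constants that do not grow with the dimension. Our model is Caffarelli's theorem \cite{Caf00}, in the two-sided form given in \cite{Kol11}.

\begin{thm}\label{thm:caf}
Let $e^{-U}dx$ and $e^{-V}dx$ be probability measures on $\R^n$ with $\nabla^2U\le1+\beta$ and $\nabla^2V\ge1-\kappa>0$. The Brenier map from the first to the second is Lipschitz with constant $\sqrt{(1+\beta)/(1-\kappa)}$.
\end{thm}

A single map of this kind transfers isoperimetric and functional inequalities, and the whole spectrum, from the source to the target \cite{Mil18}. In the Bakry--\'Emery theory, Ricci curvature plays the part of the Hessian of the Gaussian potential, so it is natural to look for a Riemannian version. E.~Milman \cite{Mil18} conjectured that a metric on the sphere with $\Ric\ge n-1$ is a measure-preserving contraction of the round one. Beck and Jerison \cite{BJ21} asked whether the optimal map from the uniform measure on a half-sphere to a log-concave measure is a contraction.

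Both statements fail in general. Fathi, Fradelizi, Gozlan and Zugmeyer \cite{FFGZ24} showed that on the half-sphere the constant $1$ is impossible for a non-uniform density bounded above and below, and that log-concavity gives no uniform bound on the optimal map. Milman's conjecture is false in dimension at least three, see \cite{Ary26, AHZ26}, and \cite{DM26} gives further obstructions. On the positive side, Aryan, Han and Zhu \cite{AHZ26} proved it in dimension two. They also constructed contractions from the half-sphere onto uniform measures on its convex subsets. Their maps come from inverse mean curvature flow and need not be optimal. Fathi, Mikulincer and Shenfeld \cite{FMS24} used the heat flow to reach log-Lipschitz perturbations of a given measure. On the unit sphere $\Sd^n$, their bound stays finite as $n\to\infty$ when $|\nabla V|=O(\sqrt n)$. The optimal map itself is smooth on spheres \cite{Loe11} and on their products \cite{FKM13} for smooth positive densities, but these results give no dimension-free estimate. Ge and Serres \cite{GS25} bound it for perturbations that are small in a H\"older norm, with a dimension-dependent threshold.

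Let $X$ be a closed connected Riemannian manifold. For a continuous function $V$ on $X$, we write $\nu_V$ for the probability measure proportional to $e^{-V}d\mathrm{vol}$. By \emph{the optimal map} we mean the almost everywhere unique optimal map for the cost $d^2(x,y)$, given by McCann's theorem \cite{McC01}. Convex functions on $X$ are constant, and a $1$-Lipschitz surjection of $X$ is an isometry. We therefore keep the hypotheses and the type of conclusion of Theorem \ref{thm:caf}, and replace the identity matrix by the Ricci tensor. This leads to two questions.
\begin{itemize}
\item[(a)] If $\nabla^2U\le\beta\Ric$ and $\nabla^2V\ge-\kappa\Ric$, does the optimal map from $\nu_U$ to $\nu_V$ satisfy a dimension-free Lipschitz bound?
\item[(b)] Does the Bakry--\'Emery condition, that is $\nabla^2V\ge-\kappa\Ric$ with $\kappa<1$, suffice for some map from $\nu_0$ to $\nu_V$ to satisfy such a bound?
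\end{itemize}
Our main result answers (a) on symmetric spaces when $\kappa$ is below an absolute threshold. For continuous potentials, the Hessian inequalities are understood in the sense of distributions along every geodesic.

\begin{thm}\label{thm:sym}
Let $X$ be a symmetric space of compact type whose metric is Einstein. Let $\beta\ge0$ and $0\le\kappa<1/13$, and let $U,V$ be continuous functions with
\[
\nabla^2U\le\beta\Ric,\qquad\nabla^2V\ge-\kappa\Ric.
\]
Then the optimal map $T$ from $\nu_U$ to $\nu_V$ is a homeomorphism, and
\[
\Lip(T)\le\frac{1+\sqrt{8\beta}}{1-\sqrt{13\kappa}}.
\]
\end{thm}

The theorem applies to spheres, projective spaces, Grassmannians, compact semisimple Lie groups with the Killing metric, and all powers of these spaces. As in Theorem \ref{thm:caf}, the assumptions are one-sided and involve no higher derivatives. On $\Sd^n$ they allow gradients of order $n$. By the contraction principle of \cite{Mil18}, every eigenvalue of the weighted Laplacian of $\nu_V$ is at least $(1-\sqrt{13\kappa})^2$ times the corresponding eigenvalue of the Laplacian of $X$. A version for the half-sphere is given in Corollary \ref{cor:half}.

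Symmetry is not essential. We say that a closed $n$-manifold $M$ has \emph{geometry bounded by} $K\ge1$ if its injectivity radius is at least $1/K$ and, in every normal chart of radius $1/K$, the matrix $g$ of the metric satisfies
\[
\|g^{-1}\|\le K,\qquad\|\partial_{v_1}\cdots\partial_{v_j}g\|\le K\quad\text{for $0\le j\le7$ and all unit vectors $v_i$}.
\]
Here and below, $\|\cdot\|$ is the operator norm. Every closed manifold admits such a $K$. One value of $K$ serves for the standard spheres and projective spaces of all dimensions.

\begin{thm}\label{thm:prod}
For all $K\ge1$ and $\varepsilon>0$ there is $\kappa=\kappa(K,\varepsilon)>0$ with the following property. Let $M$ be a closed connected manifold of dimension $n\ge2$, with $\Ric\ge n-1$ and geometry bounded by $K$. Let $N\ge1$, and let $V$ be a smooth function on $M^N$ with $\nabla^2V\ge-\kappa\Ric$. Then the optimal map from $\nu_0$ to $\nu_V$ is a smooth $(1+\varepsilon)$-Lipschitz diffeomorphism.
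\end{thm}

The sectional curvatures of $M$ may take both signs. In that case the Ma--Trudinger--Wang (MTW) condition \cite{MTW05} fails, and some pairs of smooth positive densities have discontinuous optimal maps \cite{Loe09}. Our last theorem answers (b) for a single manifold of bounded geometry.

\begin{thm}\label{thm:BE}
For all $K\ge1$ and $0\le\kappa<1$ there is $L=L(K,\kappa)$ with the following property. If $M$ is as in Theorem \ref{thm:prod}, and $V$ is a smooth function on $M$ with $\nabla^2V\ge-\kappa\Ric$, then an $L$-Lipschitz diffeomorphism of $M$ sends $\nu_0$ to $\nu_V$.
\end{thm}

The range $\kappa<1$ is optimal here (Section \ref{sec:limits}). We make no such claim for the threshold $1/13$.

The proofs rest on Caffarelli's maximum principle. On a symmetric space we differentiate along Killing fields, which take the place of translations. The convexity that Caffarelli obtains from the Gaussian weight then comes from the Jacobian of the exponential map. On a general manifold we add to the Hessian of the potential a large multiple of the squared displacement. This absorbs the terms that usually call for the MTW condition, and only the Ricci tensor remains. The nearest precedent we know for this second part is the work of Warren \cite{War11}, who obtained regularity without the MTW condition for log-concave measures and nearly Euclidean costs. The continuity method and the use of the maximum principle to bound the displacement follow \cite{DL06, Del15}.

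\section{Optimal maps on symmetric spaces}

\subsection{The Monge--Amp\`ere equation}

In this subsection $X$ is any closed connected manifold. Our convention is that $\la R(v,p)p,v\ra$ is the sectional curvature for orthonormal $v,p$. We set $R_p=R(\cdot,p)p$, so that $\tr R_p=\Ric(p,p)$.

Call $p\in T_xX$ \emph{regular} if the geodesic $\exp_x(sp)$, $0\le s\le1$, contains no point conjugate to $x$. We identify tangent spaces along this geodesic by parallel transport. For regular $p$, let $E(x,p)$ be the differential of $\exp_x$ at $p$, and let $B(x,p)=-\log\det E(x,p)$. Define a symmetric operator by $A(x,p)v=-J'(0)$, where $J$ is the Jacobi field with $J(0)=v$ and $J(1)=0$. Before the cut locus, $A$ is the Hessian of $\frac12d^2(\cdot,\exp_xp)$ at $x$.

For a function $u$ with regular gradient, put
\[
T(x)=\exp_x(\nabla u(x)),\qquad H=\nabla^2u,\qquad w=H+A(x,\nabla u).
\]
Then $DT=Ew$, as in \cite{CMS01}. We say that $u$ is a \emph{solution for} $(U,V)$ if it is smooth, its gradient is regular, $w>0$, and
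\begin{equation}\label{eq:MA}
\log\det w=B(x,\nabla u)+V(T(x))-U(x)+c
\end{equation}
for some constant $c$. The linearized operator is
\begin{equation}\label{eq:lin}
\begin{gathered}
\cL f=\tr(w^{-1}\nabla^2f)+\la Z,\nabla f\ra,\\
\la Z,v\ra=\tr(w^{-1}A_pv)-B_pv-\la\nabla V(T(x)),Ev\ra,
\end{gathered}
\end{equation}
where the subscript $p$ denotes the derivative in $p$. The next lemma is standard.

\begin{lem}\label{lem:cont}
Let $U,V$ be smooth. Let $\cU$ be a $C^2$-open set of functions which contains $0$ and is stable under adding constants. Assume that every solution $u$ for $(\theta U,\theta V)$, $0\le\theta\le1$, in the $C^2$-closure of $\cU$ belongs to $\cU$. Assume also that, for these solutions, $\nabla^2u$ is uniformly bounded above and $\nabla u$ stays in a fixed compact set of regular vectors. Then $\cU$ contains a solution for $(U,V)$. The corresponding map $T$ is a diffeomorphism, and it is the optimal map from $\nu_U$ to $\nu_V$.
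\end{lem}

\begin{proof}
The set of $\theta$ for which $\cU$ contains a solution includes $0$. The map $(f,c)\mapsto\cL f-c$, from $(C^{2,1/2}/\R)\times\R$ to $C^{1/2}$, has index zero. It is injective by the strong maximum principle. The implicit function theorem and Schauder theory show that the set is open.

For closedness, evaluating \eqref{eq:MA} at a maximum and at a minimum of $u$ bounds $c$. So $\det w$ is bounded above and below, and the upper bound on $w$ makes the equation uniformly elliptic. The Evans--Krylov and Schauder estimates \cite[Chapters 6 and 17]{GT} give compactness modulo constants. A limit is a solution in the closure of $\cU$, hence in $\cU$.

Now let $u$ be the solution for $\theta=1$. The map $T$ is a local diffeomorphism homotopic to the identity, hence a diffeomorphism. Equation \eqref{eq:MA} says that it sends $\nu_U$ to $\nu_V$. Given $y$, let $x$ minimize $u+\frac12d^2(\cdot,y)$. The first variation formula along a minimizing geodesic from $x$ to $y$ gives $y=T(x)$. Since $T$ is injective, it follows that
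\[
u(x)+\tfrac12d^2(x,T(x))\le u(x')+\tfrac12d^2(x',T(x))\qquad\forall x,x'\in X.
\]
Integrating against any coupling shows that $T$ is optimal.
\end{proof}

\subsection{Differentiating along Killing fields}

Let $X$ be as in Theorem \ref{thm:sym}. The statement is scale invariant, so we assume that $\Ric$ equals the metric. We use the following facts from \cite{Hel}. Let $G$ be the identity component of the isometry group. Equip its Lie algebra $\fg$ with $-\frac12$ times the Killing form, which is an $\Ad$-invariant scalar product. Each $x\in X$ gives an orthogonal decomposition $\fg=\fk\oplus\fp$, where $\fk$ is the isotropy algebra and $\fp$ is isometrically identified with $T_xX$. For $p\in\fp$ we have $\exp_xp=e^px$ and $R_p=-\ad_p^2|_\fp\ge0$. The vector $p$ is regular exactly when $\|\ad_p\|<\pi$, and then
\begin{equation}\label{eq:EA}
E=\frac{\sin\sqrt{R_p}}{\sqrt{R_p}},\qquad A=\sqrt{R_p}\cot\sqrt{R_p}.
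\end{equation}
In particular $\|E\|\le1$ and $A\le I$.

The first assertion of the next lemma says that the cost has nonnegative cross-curvature. It is known for products of spheres and in rank one \cite{KM12, DR13}. The proof below works in any rank.

\begin{lem}\label{lem:conc}
On the convex set $\{p\in\fp:\|\ad_p\|<\pi\}$, the function $p\mapsto\la A(x,p)v,v\ra$ is concave for every $v$, and $p\mapsto B(x,p)-|p|^2/6$ is convex.
\end{lem}

\begin{proof}
In the absence of conjugate points, Jacobi fields minimize the index form. Thus
\[
\la A(x,p)v,v\ra=\min\Big\{\int_0^1|J'|^2-|[p,J]|^2\,ds\ :\ J:[0,1]\to\fp,\ J(0)=v,\ J(1)=0\Big\},
\]
which is a minimum of concave functions of $p$. The product formula for the sine gives
\[
B(x,p)=\sum_{j,k\ge1}\frac{\tr(R_p^j)}{j(k\pi)^{2j}}.
\]
The terms with $j=1$ add up to $\Ric(p,p)/6=|p|^2/6$. The others are convex, since $\tr(R_p^j)$ is the $2j$-th power of a Schatten norm of $\ad_p:\fp\to\fk$.
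\end{proof}

Semiconvexity does not bound $|\nabla V|$ independently of the rank. It does give the following bound, which is all we need.

\begin{lem}\label{lem:grad}
If $V$ is smooth and $\nabla^2V\ge-\kappa$, then $Y=\nabla V(x)\in\fp$ satisfies
\[
|\la Y,[a,b]\ra|\le\pi\kappa|a||b|\qquad\forall a,b\in\fg.
\]
\end{lem}

\begin{proof}
Since $\la Y,[a,b]\ra=\la[Y,a],b\ra$, we must show that $\|\ad_Y\|\le\pi\kappa$. Choose a maximal abelian subspace of $\fp$ containing $Y$, and view the restricted roots $\alpha$ as vectors in it. Then $\|\ad_Y\|=\max_\alpha|\la\alpha,Y\ra|$.

A root $\alpha$ and an associated root vector in $\fp$ span the tangent plane of a totally geodesic surface of constant curvature $|\alpha|^2$. Hence $f(t)=V(\exp_x(t\alpha/|\alpha|))$ has period $\ell=2\pi/|\alpha|$. As $f''\ge-\kappa$, we get
\[
0=f(\pm\ell)-f(0)\ge\pm\ell f'(0)-\kappa\ell^2/2.
\]
So $|f'(0)|\le\kappa\ell/2$, that is, $|\la\alpha,Y\ra|\le\pi\kappa$.
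\end{proof}

\begin{prop}\label{prop:sym}
Let $U,V$ be smooth, with $\nabla^2U\le\beta$ and $\nabla^2V\ge-\kappa$, where $\beta\ge0$ and $0\le\kappa<1/13$. Every solution $u$ for $(U,V)$ satisfies $\nabla^2u\le L-1$, where $L=(1+\sqrt{8\beta})/(1-\sqrt{13\kappa})$.
\end{prop}

\begin{proof}
Let $m$ be the maximum of
\[
f(x,\xi)=\frac{d^2}{dt^2}\Big|_{t=0}u(e^{t\xi}x)
\]
over $x\in X$ and unit vectors $\xi\in\fg$. When $\xi$ is tangent at $x$, meaning $\xi\in\fp$, the curve $e^{t\xi}x$ is a geodesic. So $\nabla^2u\le m$ everywhere. Fix a maximizer $(x,\xi)$, and decompose $\fg$ at $x$.

The function $u_t=u\circ e^{t\xi}$ is a solution for $(U\circ e^{t\xi},V\circ e^{t\xi})$, with the same constant $c$. Put $p(t)=\nabla u_t(x)$ and $H(t)=\nabla^2u_t(x)$. Then
\begin{equation}\label{eq:family}
\log\det\big(H(t)+A(x,p(t))\big)=B(x,p(t))+V(e^{t\xi}e^{p(t)}x)-U(e^{t\xi}x)+c.
\end{equation}
Write $p=p(0)$ and $q=p'(0)$. Since $q$ is the gradient at $x$ of $\partial_tu_t|_{t=0}$, we have $m=\la q,\xi_\fp\ra\le|q|$. Since $f(\cdot,\xi)$ is maximal at $x$, we also have
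\[
p''(0)=\nabla f(\cdot,\xi)=0,\qquad H''(0)=\nabla^2f(\cdot,\xi)\le0.
\]
By Lemma \ref{lem:conc} and the concavity of $\log\det$, the left side of \eqref{eq:family} has nonpositive second derivative at $0$. By the same lemma, the term $B$ has second derivative at least $|q|^2/3$. Therefore, at $t=0$,
\begin{equation}\label{eq:key}
\frac{|q|^2}3\le\frac{d^2}{dt^2}U(e^{t\xi}x)-\frac{d^2}{dt^2}V(e^{t\xi}e^{p+tq}x).
\end{equation}

Let $g(t)$ be any smooth curve in $G$, and let $\omega=g^{-1}g'$. With $\omega$ and $\omega'$ evaluated at $0$, the Campbell--Hausdorff formula gives
\[
g(t)x=g(0)\exp_x\Big(t\omega_\fp+\frac{t^2}2\big(\omega'_\fp+[\omega_\fk,\omega_\fp]\big)+O(t^3)\Big).
\]
So, for a smooth function $W$ and $Y=\nabla(W\circ g(0))(x)$,
\begin{equation}\label{eq:curve}
\frac{d^2}{dt^2}\Big|_{t=0}W(g(t)x)=\nabla^2(W\circ g(0))(\omega_\fp,\omega_\fp)+\la Y,\omega'+[\omega_\fk,\omega_\fp]\ra.
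\end{equation}
First take $W=U$ and $g(t)=e^{t\xi}$, for which $\omega=\xi$. By Lemma \ref{lem:grad} applied to $-U$, the first term on the right of \eqref{eq:key} is at most $(1+\pi/2)\beta$.

Next take $W=V$ and $g(t)=e^{t\xi}e^{P}$, with $P=p+tq$. Set
\[
\mu_s=e^{-sP}\partial_te^{sP}=\int_0^s\Ad(e^{-rP})q\,dr,\qquad|\mu_s|\le s|q|.
\]
Then $\omega=\Ad(e^{-P})\xi+\mu_1$, so $|\omega|\le1+|q|$. Moreover
\[
\omega'=-[\mu_1,\Ad(e^{-P})\xi]-\int_0^1[\mu_s,\Ad(e^{-sP})q]\,ds.
\]
Lemma \ref{lem:grad}, applied to $V\circ g(0)$, gives
\[
|\la Y,\omega'\ra|\le\pi\kappa\Big(|q|+\frac{|q|^2}2\Big),\qquad|\la Y,[\omega_\fk,\omega_\fp]\ra|\le\frac{\pi\kappa}2(1+|q|)^2.
\]
Thus \eqref{eq:curve} is at least $-(1+\pi)\kappa(1+|q|)^2$. Since $3(1+\pi/2)<8$ and $3(1+\pi)<13$, inequality \eqref{eq:key} yields
\[
|q|^2\le8\beta+13\kappa(1+|q|)^2.
\]
Hence $|q|\le\sqrt{8\beta}+\sqrt{13\kappa}\,(1+|q|)$, and $1+m\le1+|q|\le L$.
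\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sym}]
Suppose first that $U,V$ are smooth. Proposition \ref{prop:sym} applies to every solution for $(\theta U,\theta V)$, $0\le\theta\le1$. Since $w>0$, it gives $A>1-L$. By \eqref{eq:EA}, this keeps $\|\ad_{\nabla u}\|$ below a fixed number smaller than $\pi$. So Lemma \ref{lem:cont} applies, with $\cU$ the set of all $C^2$ functions. Finally $0<w\le L$ and $\|E\|\le1$, so $\|DT\|\le L$.

In general, average $U\circ g$ and $V\circ g$ against a smooth approximate identity on $G$. This gives smooth $U_j,V_j$ which satisfy the same inequalities and converge uniformly. The optimal maps $T_j$ are $L$-Lipschitz and their Jacobians are bounded below uniformly in $j$. Their inverses are therefore uniformly Lipschitz too. A subsequence converges uniformly to an $L$-Lipschitz homeomorphism sending $\nu_U$ to $\nu_V$. It is optimal because the optimal cost is continuous under weak convergence.
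\end{proof}

\subsection{The half-sphere, and an example of high rank}

Let $n\ge2$, let $\Sd^n_+=\Sd^n\cap\{x_{n+1}\ge0\}$, and let $\sigma_+$ be its uniform probability measure. We denote by $\partial_{\rm out}$ the outward normal derivative along the equator.

\begin{cor}\label{cor:half}
Let $\beta\ge0$ and $0\le\kappa<1/13$. Let $U,V\in C^2(\Sd^n_+)$ satisfy
\[
\nabla^2U\le\beta(n-1),\qquad\nabla^2V\ge-\kappa(n-1),\qquad\partial_{\rm out}V\le0\le\partial_{\rm out}U.
\]
The optimal map from the normalization of $e^{-U}\sigma_+$ to that of $e^{-V}\sigma_+$ is a homeomorphism of $\Sd_+^n$, with Lipschitz constant at most $(1+\sqrt{8\beta})/(1-\sqrt{13\kappa})$.
\end{cor}

\begin{proof}
We use reflection in the equator, as in \cite{FFGZ24}. Extend $U$ and $V$ evenly. When a great circle crosses the equator, the derivative of $V$ along it has a nonnegative jump, and that of $U$ has a nonpositive jump. So Theorem \ref{thm:sym} applies on $\Sd^n$. By uniqueness, the optimal homeomorphism $T$ commutes with the reflection. It therefore preserves the equator, and either preserves or exchanges the two hemispheres. If it exchanged them, composing with the reflection would lower the cost. So $T$ restricts to $\Sd^n_+$, and a restriction of an optimal map is optimal.
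\end{proof}

\begin{rem}
The boundary condition on $V$ cannot be dropped. It is shown in \cite[Section 3]{FFGZ24} that if an $L$-Lipschitz bijection of $\Sd^n_+$ sends $\sigma_+$ to $\nu$, then the points at distance at least $r<\pi L/2$ from the equator have $\nu$-measure at most $2e^{-(n-1)r^2/(2L^2)}$. Take the convex potential $V=-s(n-1)x_{n+1}$, with $s>0$ fixed. As $n\to\infty$, the target concentrates at a positive distance from the equator. Hence $L\ge c(s)\sqrt n$.
\end{rem}

\begin{rem}
Consider the lattice Yang--Mills measure on a finite box of $\mathbb Z^d$, $d\ge2$. Here $X$ is a product of copies of $SU(k)$, one for each edge $e$, with the Hilbert--Schmidt metric, so that $\Ric=k/2$. The potential is $V=-k\lambda\sum\operatorname{Re}\tr Q$, where $Q$ runs over the holonomies of the plaquettes. The Hessian of one term $\operatorname{Re}\tr Q$ in the direction $(\xi_e)$ is at most $4\sum|\xi_e|^2$ in absolute value, the sum being over its four edges. Each edge lies in at most $2(d-1)$ plaquettes. So, as in \cite{SZZ23}, we have $-\kappa\Ric\le\nabla^2V\le\kappa\Ric$ with $\kappa=16(d-1)|\lambda|$.

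If $\kappa<1/13$, Theorem \ref{thm:sym} applies in both directions. The optimal map from the Haar measure to the Yang--Mills measure is then $(1-\sqrt{13\kappa})^{-1}$-Lipschitz, and its inverse is $(1+\sqrt{8\kappa})$-Lipschitz. These constants depend neither on $k$ nor on the box.
\end{rem}

\section{Other Ricci-positive manifolds}

Throughout this section, $M$ is as in Theorem \ref{thm:prod} and $X=M^N$. The letter $C$ and the symbol $O(\cdot)$ involve constants depending only on $K$. The $a$-th components of a point and of a vector are written $x_a$ and $\xi_a=\Pi_a\xi$, and $\nabla_a=\Pi_a\nabla$.

\subsection{Caffarelli's estimate for small displacements}

The next proposition recovers the constant of Theorem \ref{thm:caf}, up to a factor close to $1$. Its last hypothesis will force each coordinate to move by less than $\delta$.

\begin{prop}\label{prop:local}
For $0<\varepsilon\le1$ there is $\delta_0=\delta_0(K,\varepsilon)\in(0,1]$ such that the following holds. Let $0<\delta\le\delta_0$, $0\le\kappa\le1-\varepsilon$ and $\beta\ge0$, with $\delta^2\sqrt{1+\beta}\le\delta_0$. Let $U,V$ be smooth functions on $M^N$ such that:
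\begin{itemize}
\item[(i)] $|\nabla_aU|\le Kn$ and $|\nabla_aV|\le Kn$ for every $a$;
\item[(ii)] $\nabla^2U\le\beta\Ric$ and $\nabla^2V\ge-\kappa\Ric$;
\item[(iii)] whenever $x,y\in M^N$ and a unit speed geodesic $\gamma:[0,\delta]\to M$ joins $x_a$ to $y_a$,
\[
\la\nabla_aV(y),\gamma'(\delta)\ra-\la\nabla_aU(x),\gamma'(0)\ra\ge-(1-\varepsilon)\int_0^\delta\Ric(\gamma',\gamma').
\]
\end{itemize}
Then the optimal map from $\nu_U$ to $\nu_V$ is a smooth diffeomorphism, with Lipschitz constant at most $(1+2\varepsilon)\sqrt{(1+\beta)/(1-\kappa)}$.
\end{prop}

We first record some expansions on $M$, valid for $|p|\le\delta$ with $\delta$ small in terms of $K$. A subscript $x$ denotes the derivative in $x$ with $p$ kept parallel. Thus the derivative of $\exp_xp$ in $x$ is $EA$.

In a normal chart, the exponential map and parallel transport solve differential equations whose coefficients are the Christoffel symbols, viewed as bilinear maps. Gronwall's lemma bounds their derivatives up to order four, as multilinear maps, in terms of $K$ alone. The derivatives of $E$, $E^{-1}$ and $A$ up to order three are then $O(1)$. Those of $B$ are traces of bounded operators, so they are $O(n)$. Similarly $R$ and $\nabla R$ are $O(1)$, while $\Ric$ and $\nabla\Ric$ are $O(n)$.

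At every $x$, the Jacobi equation gives $A=I-\frac13R_p+O(|p|^3)$, $E=I-\frac16R_p+O(|p|^3)$ and $B=\frac16\Ric(p,p)+O(n|p|^3)$. By Taylor's formula in $p$,
\begin{equation}\label{eq:exp1}
\begin{gathered}
\|A-I\|+\|E-I\|+\|A_x\|\le C\delta^2,\qquad\|A_p\|\le C\delta,\\
|B_x|\le Cn\delta^2,\qquad|B_p|\le Cn\delta.
\end{gathered}
\end{equation}
Now let $x(t)$ be a geodesic with velocity $\xi$. Let $p(t)$ be a vector field along it with $|p(0)|\le\delta$, $p'(0)=q$ and $p''(0)=r$, where primes are covariant derivatives. Put $y(t)=\exp_{x(t)}p(t)$ and $S=|\xi|^2+|q|^2$. At $t=0$,
\begin{equation}\label{eq:exp2}
\begin{gathered}
A''=A_pr-\tfrac23R_q+O(\delta S),\qquad B''=B_pr+\tfrac13\Ric(q,q)+O(n\delta S),\\
y''=Er+O(\delta S).
\end{gathered}
\end{equation}
Indeed, each remainder is a quadratic expression in $(\xi,q)$, with coefficients that are Lipschitz in $p(0)$ and vanish when $p(0)=0$. For the last one, note that if $p(0)=0$ then $y(t)=t(\xi+q)+t^2r/2+O(t^3)$ in normal coordinates at $x(0)$.

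On $M^N$, the operators $A$, $E$ and $R_q$ are block diagonal and $B$ is a sum over the factors. So \eqref{eq:exp1} and \eqref{eq:exp2} hold block by block.

\begin{proof}[Proof of Proposition \ref{prop:local}]
Set
\[
L=(1+\varepsilon)\sqrt{\frac{1+\beta}{1-\kappa}},\qquad b=b_0L^2,
\]
where $b_0=b_0(K,\varepsilon)\ge1$ will be chosen before $\delta_0$. We have $L\delta^2\le2\delta_0/\sqrt\varepsilon$, so we may require
\begin{equation}\label{eq:small}
b\delta^2\le\varepsilon L/8.
\end{equation}
For a function $u$, write $p=\nabla u$ and $d_a=|p_a|$. For unit vectors $\xi\in T_xX$, define
\[
\Theta(x,\xi)=H(\xi,\xi)+b\sum_ad_a^2|\xi_a|^2.
\]
Let $\cU$ be the set of functions for which $d_a<\delta$ for all $a$ and $\Theta<L-1$, everywhere. We will show that a solution satisfying the non-strict inequalities satisfies the strict ones. The hypotheses are inherited by $(\theta U,\theta V)$, so Lemma \ref{lem:cont} will then give the optimal map. It satisfies $\|DT\|\le(1+C\delta^2)(L+C\delta^2)$, which is the stated bound for small $\delta_0$.

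So let $u$ be a solution with $d_a\le\delta$ and $\Theta\le L-1$, and put $y=T(x)$.

\smallskip\noindent\emph{Step 1: traces against $w^{-1}$.} We have no upper bound on $w^{-1}$. Instead we use the nonnegative quantities
\[
t_a=\tr(\Pi_aw^{-1}),\qquad s_a=\tr(\Pi_aHw^{-1}H),\qquad h_a=s_a+\sqrt{ns_a}+\delta n.
\]
Let $P=\Pi_aP\Pi_a$ be an operator with $\|P\|\le1$. Then $|\tr(Pw^{-1})|\le t_a$. By the Cauchy--Schwarz inequality for the Hilbert--Schmidt product,
\[
|\tr(Pw^{-1}H)|=\big|\tr\big((Pw^{-1/2})(w^{-1/2}H\Pi_a)\big)\big|\le\sqrt{t_as_a}.
\]
Since $I-w^{-1}=w^{-1}H+w^{-1}(A-I)$ and $A$ is block diagonal, we deduce
\[
|\tr(Pw^{-1})-\tr P|\le\sqrt{t_as_a}+C\delta^2t_a.
\]
The choice $P=\Pi_a$ gives $t_a\le C(n+s_a)$ for small $\delta_0$. Consequently,
\begin{equation}\label{eq:trace}
|\tr(Pw^{-1})-\tr P|+|\tr(Pw^{-1}H)|+\delta(t_a+n)\le Ch_a.
\end{equation}
By (i) and \eqref{eq:exp1}, the drift in \eqref{eq:lin} satisfies $|Z_a|\le C(\delta t_a+n)$.

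\smallskip\noindent\emph{Step 2: the displacement.} Differentiating \eqref{eq:MA} in a direction $v$ gives
\[
\tr(w^{-1}\nabla_vH)+\la Z,Hv\ra=-\tr(w^{-1}A_xv)+B_xv+\la\nabla V(y),EAv\ra-\la\nabla U(x),v\ra.
\]
The function $d_a^2/2$ has gradient $Hp_a$. By the Ricci identity, its Hessian is $H\Pi_aH+\nabla_{p_a}H+R_{p_a}$. Let $\gamma:[0,d_a]\to M$ be the unit speed geodesic from $x_a$ to $y_a$, and put
\[
D_a=\la\nabla_aV(y),\gamma'(d_a)\ra-\la\nabla_aU(x),\gamma'(0)\ra,
\]
with $D_a=0$ if $d_a=0$. Take $v=p_a$, so that $EAv=d_a\gamma'(d_a)$. By \eqref{eq:exp1} and \eqref{eq:trace},
\[
\cL(d_a^2/2)\ge s_a+\Ric(p_a,p_a)+d_aD_a-C\delta^2h_a.
\]
For small $\delta_0$ we have $C\delta^2h_a\le s_a/2+C'n\delta^3$, with $C'=C'(K)$. Hence
\begin{equation}\label{eq:disp}
\cL(d_a^2/2)\ge s_a/2+\Ric(p_a,p_a)+d_aD_a-Cn\delta^3.
\end{equation}
If $d_a=\delta$ at some point, then $d_a$ is maximal there. By (iii) and $\|\nabla\Ric\|\le Cn$, this gives $0\ge\varepsilon(n-1)\delta^2-Cn\delta^3$, which is false for small $\delta_0$. So $d_a<\delta$ everywhere. We also keep the following consequence of \eqref{eq:disp} and (i):
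\begin{equation}\label{eq:pen}
\cL(d_a^2)\ge s_a-Cn\delta.
\end{equation}

\smallskip\noindent\emph{Step 3: the Hessian.} Suppose that $\Theta(x,\xi)=L-1$. Then $\xi$ is an eigenvector of $H+b\sum_ad_a^2\Pi_a$. So $q=H\xi$ satisfies
\begin{equation}\label{eq:eig}
\xi_a+q_a=(L-bd_a^2)\xi_a,\qquad|q_a|\le L|\xi_a|,
\end{equation}
the second relation following from \eqref{eq:small}. Put $r=(\nabla_\xi H)\xi$, $\eta=DT\,\xi$ and
\[
\mathcal E=L^2\sum_a|\xi_a|^2h_a.
\]
Differentiate \eqref{eq:MA} twice along the geodesic with velocity $\xi$. The concavity of $\log\det$, together with \eqref{eq:exp2}, (i) and \eqref{eq:trace}, gives
\begin{equation}\label{eq:second}
\begin{split}
\tr(w^{-1}\nabla^2_{\xi\xi}H)+\la Z,r\ra&\ge\tfrac23\tr(w^{-1}R_q)+\tfrac13\Ric(q,q)\\
&\quad+\nabla^2V(\eta,\eta)-\nabla^2U(\xi,\xi)-C\mathcal E.
\end{split}
\end{equation}
Extend $\xi$ by parallel transport along the geodesics issuing from $x$, so that each $|\xi_a|$ is constant. Let $f=H(\xi,\xi)$. At $x$, the Ricci identities give, for every vector $e$,
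\begin{align*}
\nabla_ef&=\la r,e\ra+\la R(e,\xi)p,\xi\ra,\\
\nabla^2f(e,e)&=(\nabla^2_{\xi\xi}H)(e,e)+2\la R(e,\xi)q,e\ra-2\la R_\xi e,He\ra\\
&\quad+\la(\nabla_eR)(e,\xi)p,\xi\ra+\la(\nabla_\xi R)(e,\xi)p,e\ra.
\end{align*}
The curvature terms containing $p$ split into blocks of norm at most $C\delta|\xi_a|^2$. They therefore contribute $O(\mathcal E)$ to $\cL f$. By \eqref{eq:trace} and \eqref{eq:eig},
\begin{gather*}
\tr(w^{-1}R_q)=\Ric(q,q)+O(\mathcal E),\qquad\tr(R_\xi w^{-1}H)=O(\mathcal E),\\
\tr\big(w^{-1}R(\cdot,\xi)q\big)=\Ric(\xi,q)+O(\mathcal E).
\end{gather*}
Inserting these in \eqref{eq:second}, we find
\[
\cL f\ge\Ric(q,q)+2\Ric(\xi,q)+\nabla^2V(\eta,\eta)-\nabla^2U(\xi,\xi)-C\mathcal E.
\]
Since $\eta=E(q+A\xi)$, we have $\Ric_y(\eta,\eta)=\Ric_x(\xi+q,\xi+q)+O(n\delta L^2)$. Using (ii), then \eqref{eq:eig} and \eqref{eq:small}, we obtain
\begin{align*}
\cL f&\ge(1-\kappa)\Ric(\xi+q,\xi+q)-(1+\beta)\Ric(\xi,\xi)-C\mathcal E\\
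&\ge(1-\kappa)L^2\big((1-\varepsilon/8)^2-(1+\varepsilon)^{-2}\big)\Ric(\xi,\xi)-C\mathcal E\\
&\ge\varepsilon^2nL^2/4-C\mathcal E.
\end{align*}
In the last line we used that the bracket is at least $\varepsilon/2$, that $1-\kappa\ge\varepsilon$, and that $n-1\ge n/2$.

The function $f+b\sum_a|\xi_a|^2d_a^2$ has a local maximum at $x$. We apply $\cL$, use \eqref{eq:pen} and divide by $L^2$:
\[
0\ge\frac{\varepsilon^2n}4+\sum_a|\xi_a|^2\big((b_0-C)s_a-C\sqrt{ns_a}-Cb_0n\delta\big).
\]
If $b_0\ge2C$, then $(b_0-C)s-C\sqrt{ns}\ge-C^2n/(2b_0)$ for all $s\ge0$. Hence
\[
\frac{\varepsilon^2}4\le\frac{C^2}{2b_0}+Cb_0\delta.
\]
This is false if we choose $b_0$ large and then $\delta_0$ small, in terms of $K$ and $\varepsilon$ only. So $\Theta<L-1$ everywhere.
\end{proof}

\subsection{Products}

We need an elementary gradient bound. If $V$ is smooth on $M$ and $\nabla^2V\ge-k$ with $k>0$, then
\begin{equation}\label{eq:lip}
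|\nabla V|\le\pi k.
\end{equation}
Indeed, $M$ has diameter at most $\pi$ by Myers' theorem. Taylor's formula at a maximum of $V$ then bounds the oscillation of $V$ by $k\pi^2/2$. On the other hand, $V$ increases by at least $|\nabla V(x)|^2/(2k)$ along the geodesic of length $|\nabla V(x)|/k$ issuing from $x$ in the direction of the gradient.

\begin{proof}[Proof of Theorem \ref{thm:prod}]
We may assume $\varepsilon\le1$. Applying \eqref{eq:lip} in each variable gives $|\nabla_aV|\le C\kappa n$. Use Proposition \ref{prop:local} with $\varepsilon/5$ in place of $\varepsilon$, and with $U=0$, $\beta=0$ and $\delta=\delta_0$. The right side of (iii) is at most $-(n-1)\delta_0/2$. So all the hypotheses hold when $\kappa$ is small in terms of $K$ and $\varepsilon$. The resulting constant $(1+2\varepsilon/5)/\sqrt{1-\kappa}$ is at most $1+\varepsilon$ for small $\kappa$.
\end{proof}

\subsection{The whole Bakry--\'Emery range}

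We now take $N=1$ and go from $\nu_0$ to $\nu_V$ in short steps. The source of each step needs an upper Hessian bound. We obtain it by inf-convolution, in the manner of Moreau and Lasry--Lions.

\begin{lem}\label{lem:reg}
Let $V$ be smooth on $M$ with $\nabla^2V\ge-\kappa\Ric$, where $0\le\kappa\le1$. Let $0<\varepsilon\le1$, and let $\delta>0$ be small in terms of $K$. There is a smooth function $\tilde V$ such that
\[
|\nabla\tilde V|\le Cn,\qquad-(\kappa+\varepsilon)\Ric\le\nabla^2\tilde V\le\frac{C}{\varepsilon\delta^2}\Ric,
\]
and such that, for every unit speed geodesic $\gamma:[0,\delta]\to M$,
\begin{equation}\label{eq:reg}
(V\circ\gamma)'(\delta)-(\tilde V\circ\gamma)'(0)\ge-(\kappa+\varepsilon)\int_0^\delta\Ric(\gamma',\gamma').
\end{equation}
\end{lem}

\begin{proof}
Let $\tau=c_0\varepsilon\delta^2$, where $c_0=c_0(K)>0$ is small, and set
\[
\tilde V(x)=\min_{z\in M}\Big\{V(z)+\frac n{2\tau}d^2(x,z)\Big\}.
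\]
By \eqref{eq:lip}, $|\nabla V|\le Cn$. The map $\Psi(z)=\exp_z(\tau\nabla V(z)/n)$ has differential $E(A+\tau\nabla^2V/n)$, and $A+\tau\nabla^2V/n\ge1-C\tau>0$. As in Lemma \ref{lem:cont}, $\Psi$ is a diffeomorphism and the unique minimizer is $z=\Psi^{-1}(x)$. So $\tilde V$ is smooth, $d(x,z)\le C\tau$, and $\nabla\tilde V(x)$ is the parallel transport of $\nabla V(z)$. Keeping $z$ fixed as a competitor gives $\nabla^2\tilde V\le2n/\tau$.

For the lower bound, let $\xi\in T_xM$. Using parallel transport, write $\zeta=D\Psi^{-1}\xi=\xi+v$. Since $z$ is a critical point, $\nabla^2\tilde V(\xi,\xi)$ is the Hessian in the direction $(\xi,\zeta)$ of the function of $(x,z)$ being minimized. The second variation formula gives
\[
\nabla^2\tilde V(\xi,\xi)\ge\nabla^2V(\zeta,\zeta)+\frac n\tau\Big(|v|^2-C\tau^2(|\xi|^2+|v|^2)\Big).
\]
Moreover
\[
\nabla^2V(\zeta,\zeta)\ge-\kappa\Ric_x(\xi,\xi)-Cn\big(\tau|\xi|^2+|\xi||v|+|v|^2\big).
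\]
Minimizing over $v$ gives $\nabla^2\tilde V\ge-\kappa\Ric-Cn\tau$, which suffices.

Finally, let $x=\gamma(0)$, and let $\tilde\gamma:[0,\tilde\delta]\to M$ be the minimizing unit speed geodesic from $z$ to $\gamma(\delta)$. In normal coordinates at $\gamma(\delta)$, both geodesics are segments ending at the origin. Their lengths differ by $O(\tau)$ and their directions by $O(\tau/\delta)$. The left side of \eqref{eq:reg} is therefore at least
\[
(V\circ\tilde\gamma)'(\tilde\delta)-(V\circ\tilde\gamma)'(0)-\frac{Cn\tau}\delta\ \ge\ -\kappa\int_0^\delta\Ric(\gamma',\gamma')-\frac{C'n\tau}\delta,
\]
with $C'=C'(K)$. For small $c_0$, the last error is at most $\varepsilon(n-1)\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:BE}]
Let $\varepsilon=(1-\kappa)/4$, and let $\tilde V$ be given by Lemma \ref{lem:reg}. Let $K'=K'(K)\ge K$ be such that $|\nabla V|$ and $|\nabla\tilde V|$ are at most $K'n$, and let $\delta_0=\delta_0(K',\varepsilon)$. With $\beta=C/(\varepsilon\delta^2)$ as in the lemma, we have $\delta^2\sqrt{1+\beta}\le C\delta/\sqrt\varepsilon$. Fix $\delta\le\delta_0$, depending only on $K$ and $\kappa$, so that this is at most $\delta_0$. Then fix an integer $k\ge2K'/(\varepsilon\delta)$.

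Consider the potentials
\[
V_j=\frac jk\tilde V\quad(0\le j\le k),\qquad V_{k+1}=V.
\]
Each pair $(V_j,V_{j+1})$ satisfies (i) and (ii) of Proposition \ref{prop:local}, with $K'$ and $\kappa+\varepsilon$ in place of $K$ and $\kappa$. For $j=k$, condition (iii) follows from \eqref{eq:reg}. For $j<k$, the left side of (iii) is
\begin{align*}
\frac jk\int_0^\delta\nabla^2\tilde V(\gamma',\gamma')+\frac1k(\tilde V\circ\gamma)'(\delta)&\ge-(\kappa+\varepsilon)\int_0^\delta\Ric(\gamma',\gamma')-\frac{K'n}k\\
&\ge-(\kappa+2\varepsilon)\int_0^\delta\Ric(\gamma',\gamma'),
\end{align*}
and $\kappa+2\varepsilon\le1-\varepsilon$. So each optimal map from $\nu_{V_j}$ to $\nu_{V_{j+1}}$ is a diffeomorphism with Lipschitz constant at most $3\sqrt{(1+\beta)/\varepsilon}$. We compose these $k+1$ maps. Both $k$ and $\beta$ depend only on $K$ and $\kappa$.
\end{proof}

\section{Limits of the results}\label{sec:limits}

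The order $\sqrt\beta$ in Theorem \ref{thm:sym} is optimal as $\beta\to\infty$. On $\Sd^2$, take $U=-\beta x_3$ and $V=0$. The density of $\nu_U$ with respect to $\nu_0$ is at least $2\beta$ at the north pole. Comparing the masses of small balls shows that any $L$-Lipschitz map sending $\nu_U$ to $\nu_0$ has $L^2\ge2\beta$.

The condition $\kappa<1$ in Theorem \ref{thm:BE} is optimal too. On $\Sd^n$, the potential $V=-(n-1)x_1^2/2$ satisfies $\nabla^2V\ge-\Ric$. Under $\nu_V$, the coordinate $x_1$ has density proportional to
\[
(1-t^2)^{(n-2)/2}e^{(n-1)t^2/2}.
\]
So $n^{1/4}x_1$ converges in law to a density proportional to $e^{-s^4/4}$, and the variance of $x_1$ is at least $cn^{-1/2}$ for some absolute $c>0$. If an $L$-Lipschitz map sends $\nu_0$ to $\nu_V$, the Poincar\'e inequality on $\Sd^n$ bounds this variance by $L^2/n$. Hence $L\ge\sqrt c\,n^{1/4}$.

The proof of Theorem \ref{thm:BE} does not extend to products. In condition (iii) of Proposition \ref{prop:local}, the other coordinates of $x$ and $y$ also move, and a Hessian bound does not make their combined effect on $\nabla_aV$ small. The following therefore remains open.

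\begin{question}
Let $1/13\le\kappa<1$. Is there a constant $L(\kappa)$ such that, on every Einstein symmetric space of compact type, each measure $\nu_V$ with $\nabla^2V\ge-\kappa\Ric$ is the image of $\nu_0$ under an $L(\kappa)$-Lipschitz map?
\end{question}

\end{document}
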